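# Maximin Tests for the Equality of Two Normal Means under a Fixed Proportion of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust replacement for the two sample $t$-test should keep its level whatever the outliers are, and lose as little power as this requirement permits. The exact maximin theory of robust tests treats neighbourhoods of fully specified distributions. Its extensions to nuisance parameters let the proportion of outliers shrink like $n^{-1/2}$. We solve the problem in large samples for fixed proportions, with location and variance both unknown. We determine the smallest detectable standardized difference and the exact limiting maximin power above it. One test, which has its nominal level at every sample size, attains this power simultaneously for all positive values of the actual contamination up to the tolerated ones. The test is not monotone in the observations, and in general no maximin test can be. Monotone tests and rank tests are powerless when one third of each sample is contaminated, whereas the new test works up to one half. For clean data the detection boundary is essentially twice the geometric mean of the two tolerated proportions.

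**keywords and phrases**: Robustness, Maximin Test, Gross Error Model, Two Sample Problem.

## 1 Introduction: Motivation and Background

Two treatments are usually compared through two normal means with a common unknown variance. The $t$-test does this optimally when the model is exact, but outliers can either create or conceal a significant result. Basu, Mandal, Martin and Pardo (2015) built a family of replacements from the density power divergence (DPD). They compared it by simulation with the trimmed $t$, Wilcoxon and Kolmogorov–Smirnov tests, examining level and power with and without outliers. Their comparison raises a question that simulation cannot settle. If a test must keep its level for all outliers, how much power can it have? And can one test be best both when the outliers are few and when they are many?

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent random samples from $P_1$ and $P_2$. Put $n=n_1+n_2$ and assume that $n_j/n\to w_j\in(0,1)$. Fix the *tolerated* proportions $\epsilon_1,\epsilon_2\in[0,1/2)$. The null hypothesis is

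$$\mathcal H:\quad P_j=(1-\epsilon_j)\mathcal N(\mu,\tau^2)+\epsilon_jQ_j,\qquad j=1,2,$$

where $\mu$, $\tau>0$ and the distributions $Q_1,Q_2$ are arbitrary. The *actual* proportions $\eta=(\eta_1,\eta_2)$, with $0\le\eta_j\le\epsilon_j$, may be smaller. The alternative is

$$\mathcal A(\delta,\eta):\quad P_j=(1-\eta_j)\mathcal N(\mu_j,\sigma^2)+\eta_jQ_j,\qquad |\mu_1-\mu_2|\ge\delta\sigma,$$

with everything else again arbitrary. A test $\varphi$ has level $\alpha\in(0,1)$ if $E\varphi\le\alpha$ throughout $\mathcal H$. The maximin power is

$$\pi_n(\delta,\eta)=\sup_{\varphi\text{ of level }\alpha}\ \inf_{\mathcal A(\delta,\eta)}E\varphi .$$

Our main result is that, for $\eta_1,\eta_2>0$,

$$\pi_n(\delta,\eta)=\Phi\left(\frac{\sqrt n\,(\delta-\delta^*)_+}{s}-z_\alpha\right)+o(1)\quad\text{uniformly in }\delta. \tag{1}$$

Here $z_\alpha=\Phi^{-1}(1-\alpha)$, and the constants $\delta^*$ and $s$ are given in (2) and (3) below. A single test, which does not use $\delta$ or $\eta$, attains (1) for all $\delta\ge\delta^*$ and all such $\eta$.

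Huber (1965) and Huber and Strassen (1973) solved the maximin problem exactly for neighbourhoods of two specified distributions. For two normal laws with the same variance their test is monotone. Our $\mathcal H$ is a non-convex union of such neighbourhoods, and that theory does not cover it. Rieder (1978) treated neighbourhoods of radius of order $n^{-1/2}$. In that setting Wang (1981) allowed nuisance parameters, and Rieder (1981) found a maximin two sample rank test.

With fixed neighbourhoods, Lambert (1985) obtained minimax Bahadur slopes for the null hypothesis of exchangeability, which does not allow the two samples to be contaminated differently. He, Simpson and Portnoy (1990) studied the breakdown of tests. Chen, Gao and Ren (2016) obtained optimal orders of magnitude for estimation, and Luo and Gao (2024) did so for confidence intervals that adapt to the actual contamination. Wang, Chai and Gao (2026) treat such intervals when the outliers carry Gaussian noise. We know of no earlier determination of the maximin power under fixed contamination with unknown location and scale.

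**Example 1 (Clean data that satisfy the null hypothesis):** Let $\epsilon_1=\epsilon_2=0.05$. A direct calculation shows that $0.95$ times the $\mathcal N(0,0.975^2)$ density lies below both the $\mathcal N(0.05,1)$ density and the $\mathcal N(-0.05,1)$ density. So two perfectly normal populations whose means differ by $0.1\sigma$ belong to $\mathcal H$. Every test that is consistent against all normal alternatives therefore has size tending to one on $\mathcal H$. This includes all the tests named above, with their usual critical values. The representation would be impossible if the null variance had to equal 1. Thus the unknown variance changes the problem at first order.

Section 2 defines the detection boundary and bounds the power of every test. Section 3 constructs the test and shows that it attains the bound. Section 4 compares it with monotone tests and rank tests, and Section 5 concludes. The longer proofs are in the Appendix.

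## 2 The Detection Boundary: An Upper Bound for the Power

Let $f_{\mu,\sigma}$ be the $\mathcal N(\mu,\sigma^2)$ density. We use the same symbol for a density and its measure. For $\theta=(\mu,\tau)$ put $\nu_{j,\theta}=(1-\epsilon_j)f_{\mu,\tau}$. Then $\mathcal H$ states that, for some $\theta$, $P_j\ge\nu_{j,\theta}$ for $j=1,2$.

An *arc* is an interval of the real line, possibly empty or unbounded, or the complement of an interval. Define

$$D_j(m,\tau)=\int\big[(1-\epsilon_j)f_{m,\tau}(x)-(1-\eta_j)f_{0,1}(x)\big]_+\,dx,$$

and let $B_j(m,\tau)$ be the set where the integrand is positive. This set is an arc, since the logarithm of a ratio of normal densities is a polynomial of degree at most two. The *detection boundary* is

$$\delta^*=\max\{m_1+m_2:\ m_1,m_2\ge0,\ \tau>0,\ D_j(m_j,\tau)\le\eta_j\text{ for }j=1,2\}. \tag{2}$$

**Lemma 1.** *The function $D_j$ is continuous and even in $m$. For $c<1-\epsilon_j$ the set $\{D_j\le c\}$ is compact in $\mathbb R\times(0,\infty)$, so the maximum in (2) is finite and attained.*

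*If $\eta_1,\eta_2>0$, then every maximizer $(m_1,m_2,\tau)$ has $m_j>0$ and $D_j(m_j,\tau)=\eta_j$. Moreover $D_j$ is continuously differentiable near $(m_j,\tau)$, with $\partial_mD_j>0$.*

*Proof.* See Appendix.

Suppose that $\eta_1,\eta_2>0$. At a maximizer write $B_j=B_j(m_j,\tau)$ and

$$p_j=(1-\epsilon_j)\int_{B_j}f_{m_j,\tau}\,dx,\qquad d_j=\partial_mD_j(m_j,\tau)=(1-\epsilon_j)\int_{B_j}\frac{x-m_j}{\tau^2}f_{m_j,\tau}\,dx .$$

Then $0<p_j<1$ and $d_j>0$. Put

$$s^2=\max\ \sum_{j=1}^2\frac{p_j(1-p_j)}{w_jd_j^2}, \tag{3}$$

where the maximum is over the compact set of maximizers in (2).

**Theorem 1.** *(a) If $\delta\le\delta^*$, then $\mathcal H$ and $\mathcal A(\delta,\eta)$ intersect, and $\pi_n(\delta,\eta)=\alpha$ for every $n$.*

*(b) If $\eta_1,\eta_2>0$ and $h\ge0$, then*

$$\limsup_{n\to\infty}\pi_n(\delta^*+h/\sqrt n,\eta)\le\Phi(h/s-z_\alpha).$$

*Proof.* See Appendix.

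For clean data the boundary is explicit. We denote it by $\delta_0(\epsilon_1,\epsilon_2)$.

**Corollary 1.** *Let $\eta_1=\eta_2=0$, $\underline\epsilon=\min(\epsilon_1,\epsilon_2)$ and $L_j=-\log(1-\epsilon_j)$. Then*

$$\delta_0=\max_{1-\underline\epsilon\le\tau\le1}\{M_1(\tau)+M_2(\tau)\},\qquad M_j(\tau)=\Big\{2(1-\tau^2)\log\frac{\tau}{1-\epsilon_j}\Big\}^{1/2}, \tag{4}$$

*and*

$$2(1-\underline\epsilon)\sqrt{L_1L_2}\le\delta_0\le2\sqrt{L_1L_2}.$$

*Proof.* For $\tau<1$,

$$\log\frac{(1-\epsilon_j)f_{m,\tau}(x)}{f_{0,1}(x)}=G_j-\frac{1-\tau^2}{2\tau^2}\Big(x-\frac m{1-\tau^2}\Big)^2,\qquad G_j=\log\frac{1-\epsilon_j}{\tau}+\frac{m^2}{2(1-\tau^2)}. \tag{5}$$

For $\tau\ge1$ the ratio is unbounded unless $(m,\tau)=(0,1)$. Hence $D_j(m,\tau)=0$ exactly when $1-\epsilon_j\le\tau\le1$ and $|m|\le M_j(\tau)$. This gives (4).

Put $\tau=e^{-u}$. Since $2ue^{-2u}\le1-e^{-2u}\le2u$, the value $M_j$ lies between $e^{-u}$ and $1$ times $2\sqrt{u(L_j-u)}$. By the Cauchy–Schwarz inequality,

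$$\sqrt u\sqrt{L_2-u}+\sqrt{L_1-u}\sqrt u\le\sqrt{L_1L_2}.$$

Equality holds at $u=L_1L_2/(L_1+L_2)$, where $e^{-u}\ge1-\underline\epsilon$. ∎

For small proportions, therefore, $\delta_0\approx2\sqrt{\epsilon_1\epsilon_2}$. If the null hypothesis allowed two different variances, each $M_j$ would be maximized separately, and the boundary would be about $\epsilon_1+\epsilon_2$. The assumption of a common variance replaces the arithmetic mean by the geometric mean. In particular $\delta_0=0$ when one sample is known to be clean. The computation in (5) is of the kind used for the mixture index of fit of Rudas, Clogg and Lindsay (1994).

## 3 The Asymptotic Power of the Arc Test

Under $\mathcal H$, outliers can add observations to a set, but its probability cannot fall below $\nu_{j,\theta}$. We therefore look for arcs that contain too few observations.

Let $n\ge3$. Write $\widehat P_j$ for the empirical distribution of sample $j$. Write $\widetilde P_j$ for that of its first $k_j=\lfloor n_j/\log n\rfloor$ observations, with $\widetilde P_j=0$ if $k_j=0$, and $\overline P_j$ for that of the others.

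For each $\theta=(\mu,\tau)$, cut the line into $n$ consecutive cells of equal $f_{\mu,\tau}$-probability. Let $\mathcal B_\theta$ be the family of arcs that are unions of cells. It has at most $n^2$ nonempty members.

**Step 1.** Discard $\theta$ if, for some $j$ and some $B\in\mathcal B_\theta$,

$$\nu_{j,\theta}(B)-\widehat P_j(B)>\big\{2\,\nu_{j,\theta}(B)\log(2n^3/\alpha)/n_j\big\}^{1/2}.$$

**Step 2.** Let $\widehat B_j$ maximize $(1+n^{-1/3})\nu_{j,\theta}(B)-\widetilde P_j(B)$ over $\mathcal B_\theta$, with ties broken by a fixed rule on the cell indices. Put

$$\widehat d_j=\Big|\int_{\widehat B_j}\partial_\mu\nu_{j,\theta}\,dx\Big|,\qquad S_\theta=\sum_{j=1}^2\frac{\nu_{j,\theta}(\widehat B_j)-\overline P_j(\widehat B_j)}{\widehat d_j}.$$

This step is omitted if $\widehat d_1\widehat d_2=0$. Let $S_\theta^*$ be the same expression with the counts $(n_j-k_j)\overline P_j(\widehat B_j)$ replaced by independent binomial variables with parameters $n_j-k_j$ and $\nu_{j,\theta}(\widehat B_j)$. Discard $\theta$ if, given the data, the probability that $S_\theta^*\ge S_\theta$ is at most $\alpha(1-1/n)$.

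The *arc test* $\varphi_n$ rejects $\mathcal H$ if every $\theta$ is discarded. It is location and scale invariant. Its acceptance region is a projection of a Borel set, and so is universally measurable.

Several ingredients are borrowed. Rejecting only when every null point is rejected is the intersection–union principle (Berger, 1982). Step 1 is in the spirit of the approximation regions of Davies (1995). Step 2 uses an excess mass criterion (Müller and Sawitzki, 1991) to estimate a contact set, as in Linton, Song and Whang (2010).

Near the boundary, the deficit that has to be detected is of order $n^{-1/2}$, and the first $k_j$ observations cannot see it. The factor $1+n^{-1/3}$ makes them select instead the largest arc on which there is no surplus. The weights $1/\widehat d_j$ cancel the unknown location.

**Theorem 2.** *(a) The arc test has level $\alpha$ for every $n\ge3$.*

*(b) For every $\eta$ and every $\delta>\delta^*$, we have $\inf_{\mathcal A(\delta,\eta)}E\varphi_n\to1$.*

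*(c) Let $P_j=(1-\eta_j)\mathcal N(\mu_j,\sigma^2)+\eta_jQ_{jn}$ with fixed parameters, where $Q_{jn}$ converges vaguely to a measure $Q_j$ of mass at most one. Suppose that no $\theta$ satisfies $\nu_{j,\theta}\le(1-\eta_j)f_{\mu_j,\sigma}+\eta_jQ_j$ for both $j$. Then $E\varphi_n\to1$.*

*Proof.* See Appendix.

By (c), the arc test is consistent against every fixed alternative in the model that is not itself in $\mathcal H$. The next theorem is the main result.

**Theorem 3.** *For every $\eta$ with $0<\eta_j\le\epsilon_j$, $j=1,2$,*

$$\sup_{\delta\ge\delta^*}\left|\inf_{\mathcal A(\delta,\eta)}E\varphi_n-\Phi\Big(\frac{\sqrt n(\delta-\delta^*)}{s}-z_\alpha\Big)\right|\longrightarrow0 .$$

*Consequently (1) holds, and the arc test is asymptotically maximin for all these $\eta$ at once.*

*Proof.* See Appendix.

Ignorance of the actual contamination thus costs nothing asymptotically. Notice also that the one-sided quantile $z_\alpha$ appears, although the alternative is two-sided.

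The optimal statistic counts observations in arcs close to the $B_j$ of Section 2, suitably shifted and reflected. Unless the least favourable $\tau$ equals 1, these are bounded intervals or their complements. Very large and very small observations then receive the same score, as they do under the redescending DPD score.

We next consider outliers that are far from the bulk of the data, as in the simulations of Basu et al. (2015).

**Corollary 2.** *In Theorem 2(c), suppose that $Q_{jn}([-r,r])\to0$ for every $r$, and put $\epsilon_j'=(\epsilon_j-\eta_j)/(1-\eta_j)$. If $|\mu_1-\mu_2|/\sigma>\delta_0(\epsilon_1',\epsilon_2')$, then $E\varphi_n\to1$. Otherwise no test of level $\alpha$ has power above $\alpha$.*

*Proof.* Here $Q_j=0$. The inequalities in Theorem 2(c) read $(1-\epsilon_j')f_{\mu,\tau}\le f_{\mu_j,\sigma}$. By the proof of Corollary 1, they have a solution exactly when $|\mu_1-\mu_2|/\sigma\le\delta_0(\epsilon_1',\epsilon_2')$. In that case $(P_1,P_2)\in\mathcal H$ for every $n$. ∎

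Distant outliers therefore lower the boundary, because they visibly use up part of the tolerated proportion.

For clean data the transition at the boundary is wider than $n^{-1/2}$. Its order is the one familiar from moment inequalities that bind at a single point (Armstrong, 2015).

**Theorem 4.** *Let $\epsilon_1,\epsilon_2>0$ and $\eta=(0,0)$. If $0\le t_n=o(n^{-2/5})$, then $\pi_n(\delta_0+t_n,\eta)\to\alpha$. If $t_n=C(\log n/n)^{2/5}$ with $C$ large enough, then $\inf_{\mathcal A(\delta_0+t_n,\eta)}E\varphi_n\to1$.*

*Proof.* See Appendix.

## 4 Comparison with Other Robust Tests

Call a test *monotone* if it equals $\max(\varphi_+,\varphi_-)$, where $\varphi_+$ is nondecreasing in every $X_i$ and nonincreasing in every $Y_i$, and $\varphi_-$ has the opposite monotonicity. A *rank test* depends only on the ranks in the pooled sample. The Wilcoxon and Kolmogorov–Smirnov tests belong to both classes, whatever their critical values.

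In this section $\epsilon_1=\epsilon_2=\epsilon>0$ and $\eta_1=\eta_2=\eta$. Put

$$\delta_{\rm mon}=2\,\Phi^{-1}\Big(\frac{1+\epsilon}{2(1-\eta)}\Big)\ \text{ if }\epsilon+2\eta<1,\qquad\delta_{\rm mon}=\infty\ \text{ otherwise}.$$

**Theorem 5.** *Let $\delta\le\delta_{\rm mon}$ be finite, and let $n$ be arbitrary.*

*(a) Every monotone test of level $\alpha$ has power at most $2\alpha$ at some member of $\mathcal A(\delta,\eta)$. The outliers in that member can be taken arbitrarily distant.*

*(b) Every rank test of level $\alpha$ has power at most $\alpha$ at some member of $\mathcal A(\delta,\eta)$.*

*(c) We have $\delta^*<\delta_{\rm mon}$ for all $\eta\in[0,\epsilon]$, with at most one exception. The exception is neither $0$ nor $\epsilon$.*

*Proof.* See Appendix.

Between $\delta^*$ and $\delta_{\rm mon}$ the minimum power of the arc test tends to one, while that of these competitors stays below $2\alpha$. The maximin tests for shrinking neighbourhoods can be taken to be monotone rank tests (Rieder, 1981). For fixed contamination and unknown variance this is no longer true.

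When $\eta=\epsilon\ge1/3$, monotone tests and rank tests cannot be guaranteed to detect any difference, however large. Yet $\delta^*$ is finite for every $\epsilon<1/2$. When $\eta=\epsilon$ is small, on the other hand, $\delta^*$ and $\delta_{\rm mon}$ agree to first order. The gain for small $\epsilon$ comes from clean data and from distant outliers, as Table 1 shows.

**Table 1.** Smallest detectable standardized difference when the outliers present are distant. The third column comes from Corollary 2 and (4). The last column is the lower bound $\delta_{\rm mon}$.

| $\epsilon$ | $\eta$ | Arc test (optimal) | Any monotone test |
|---|---|---|---|
| 0.05 | 0 | 0.101 | 0.125 |
| 0.10 | 0 | 0.205 | 0.251 |
| 0.10 | 0.05 | 0.107 | 0.398 |
| 0.10 | 0.10 | 0 | 0.564 |
| 1/3 | 0.10 | 0.559 | 1.291 |
| 1/3 | 1/3 | 0 | $\infty$ |

This gives a theoretical counterpart to the observation of Basu et al. (2015) that a redescending test retains more power under distant outliers than the Wilcoxon and Kolmogorov–Smirnov tests.

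## 5 Concluding Remarks

We have found the limiting maximin power for the two sample normal problem under fixed contamination, and one exactly valid test that attains it without knowing the actual contamination. The unknown variance determines the form of the answer. It lets a contaminated null imitate a clean alternative, and it makes monotone tests suboptimal.

The optimality statements are asymptotic. We have not studied the arc test numerically, and its constants were chosen for the proofs. Its level is guaranteed on $\mathcal H$ only, so data far from every normal model will also lead to rejection. The exact limiting power at the clean boundary remains open, as does an exactly maximin test for finite $n$.

## Appendix

We omit the index $j$ when an argument applies to each sample separately. The complement of an arc is an arc, and the intersection of two arcs is a disjoint union of at most two arcs.

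**Proof of Lemma 1:** Write $\nu=(1-\epsilon)f_{m,\tau}$ and $\kappa=(1-\eta)f_{0,1}$. Continuity and evenness are clear. We have $D=1-\epsilon-\int\min(\nu,\kappa)$, and the integral tends to zero as $(m,\tau)$ leaves every compact set. This proves compactness. The maximum in (2) exists because $D(0,1)=0$ and $\eta<1-\epsilon$.

Consider a point with $D>0$. Then $B$ is not a null set. Neither is its complement, since otherwise $D=\eta-\epsilon\le0$. So $\log(\kappa/\nu)$ is a polynomial of degree one or two with simple real roots. By dominated convergence, $D$ is continuously differentiable nearby, and its derivatives are the integrals over $B$ of those of $\nu$.

Let $m>0$ and $u>0$. Then $\nu(m+u)=\nu(m-u)$ and $\kappa(m+u)<\kappa(m-u)$. Hence $m-u\in B$ implies $m+u\in B$. The set $B$ is not symmetric about $m$: it is a half-line if $\tau=1$, and is centred at $m/(1-\tau^2)$ otherwise. Therefore $\partial_mD>0$.

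If instead $m=0$, then $\tau\ne1$, and $B$ is a bounded interval centred at zero or the complement of one. In this case $\partial_mD=0$ and $\partial_\tau D\ne0$.

Now let $\eta_1,\eta_2>0$, so that $\delta^*>0$. At a maximizer $D_j=\eta_j$, since otherwise $m_j$ could be increased. Suppose that $m_1=0$, so that $m_2>0$. Move $\tau$ by a small amount $u$ in the direction that decreases $D_1$. For some constant $K$, replacing $m_2$ by $m_2-Ku$ preserves $D_2\le\eta_2$. Replacing $m_1$ by $2Ku$ preserves $D_1\le\eta_1$ for small $u$, because $\partial_mD_1=0$. The sum $m_1+m_2$ has increased, which is a contradiction. The case $m_2=0$ is the same. ∎

**Proof of Theorem 1:** Take $\theta=(0,\tau)$, $\sigma=1$, $\mu_1\ge0\ge\mu_2$, and put $\kappa_j=(1-\eta_j)f_{\mu_j,1}$. Then

$$\int\max(\nu_{j,\theta},\kappa_j)=1-\eta_j+D_j(|\mu_j|,\tau). \tag{6}$$

At a maximizer of (2) this is at most one. So some probability $P_j$ dominates both measures, which proves (a).

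For (b) we may assume that $h>0$. Take a maximizer attaining (3), and put

$$v_j=\frac{p_j(1-p_j)}{w_jd_j^2},\qquad t_j=\frac{hv_j}{s^2},\qquad|\mu_j|=m_j+\frac{t_j}{\sqrt n}.$$

Then $\mu_1-\mu_2=\delta^*+h/\sqrt n$, and (6) equals $1+d_jt_j/\sqrt n+o(n^{-1/2})$.

Following Huber (1965), choose $u,u'>0$ so that

$$P^0=\max\{\nu,(1-u)\kappa\},\qquad P^1=\max\{(1-u')\nu,\kappa\}$$

are probability densities. The derivatives of their total masses with respect to $u$ and $u'$ are

$$-\kappa\{(1-u)\kappa>\nu\}\quad\text{and}\quad-\nu\{(1-u')\nu>\kappa\}.$$

These tend to $-(1-p)$ and $-p$ as $n\to\infty$ and $u,u'\to0$. Hence the choice is possible, with

$$\sqrt n\,u\to\frac{dt}{1-p},\qquad\sqrt n\,u'\to\frac{dt}{p}.$$

The pair $(P_1^0,P_2^0)$ lies in $\mathcal H$, and $(P_1^1,P_2^1)$ lies in the alternative.

The ratio $P^1/P^0$ lies between $1-u'$ and $1/(1-u)$. It takes these two values with $P^0$-probabilities tending to $p$ and $1-p$. Thus $\sqrt n(P^1/P^0-1)$ is bounded and centred, and its variance tends to $d^2t^2/\{p(1-p)\}$.

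By the central limit theorem, the log likelihood ratio of the two samples converges under the null pair to $\mathcal N(-V/2,V)$, where

$$V=\sum_j\frac{t_j^2}{v_j}=\frac{h^2}{s^2}.$$

The Neyman–Pearson lemma and Le Cam's third lemma give the bound. ∎

**Proof of Theorem 2:** (a) Let $\theta$ be a null point with $P_j\ge\nu_{j,\theta}$. Rejection of $\mathcal H$ requires this $\theta$ to be discarded. The count in an arc $B$ is stochastically at least as large as a binomial variable with success probability $\nu_{j,\theta}(B)$.

The Chernoff bound $\Pr\{\mathrm{Bin}(N,p)/N<p-t\}\le e^{-Nt^2/(2p)}$ and a union bound show that Step 1 discards $\theta$ with probability at most $2n^2\cdot\alpha/(2n^3)=\alpha/n$.

Given the first $k_j$ observations of each sample, $S_\theta$ is stochastically no larger than $S^*_\theta$. So Step 2 discards $\theta$ with probability at most $\alpha(1-1/n)$.

We now record some facts that are used in all the remaining proofs of power. Let $P_N$ be the empirical distribution of $N\le n$ observations from any $P$. There is an absolute constant $C$ such that, with probability tending to one uniformly in $P$,

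$$|P_N(B)-P(B)|\le C\Big\{\sqrt{P(B)\log n/N}+\log n/N\Big\}\quad\text{for all arcs }B. \tag{7}$$

Indeed, the quantile transformation reduces (7) to the uniform distribution. There it follows from Bernstein's inequality and a union bound over arcs whose endpoints are multiples of $1/n$. Let $E_n$ be the event that (7) holds for $\widehat P_j$ and $\widetilde P_j$, $j=1,2$.

Every arc $B$ contains some $B'\in\mathcal B_\theta$ with $\nu_{j,\theta}(B\setminus B')\le2/n$. Hence, on $E_n$, every $\theta$ that survives Step 1 belongs to the nonrandom set

$$\Theta_n=\Big\{\theta:\ \nu_{j,\theta}(B)-P_j(B)\le C_1\sqrt{\log n/n}\ \text{ for all arcs }B,\ j=1,2\Big\},$$

for a suitable constant $C_1$.

By invariance we take $\sigma=1$ and $\mu_1=0$ under the alternative. Write $\kappa_j=(1-\eta_j)f_{\mu_j,1}$ and $m_j=|\mu-\mu_j|$. For every set $B$ we have $\kappa_j(B)\le P_j(B)\le\kappa_j(B)+\eta_j$. Taking $B=\{\nu_{j,\theta}>\kappa_j\}$ gives, for $\theta\in\Theta_n$,

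$$D_j(m_j,\tau)\le\eta_j+C_1\sqrt{\log n/n},\qquad m_1+m_2\ge|\mu_1-\mu_2|. \tag{8}$$

By Lemma 1, every sequence $\theta_n\in\Theta_n$ has a subsequence along which $(m_1,m_2,\tau)$ converges to a point that is feasible in (2).

(b) If $|\mu_1-\mu_2|\ge\delta>\delta^*$, there is no such limit. So $\Theta_n$ is empty for large $n$, along any sequence of alternatives, and the test rejects on $E_n$.

(c) Suppose that $\Theta_n$ is nonempty infinitely often, and let $\theta$ be a limit point. Vague convergence gives $\nu_{j,\theta}(I)\le\kappa_j(I)+\eta_jQ_j(I)$ for all compact intervals $I$. By regularity the inequality extends to all Borel sets, contrary to the assumption. ∎

**Proof of Theorem 3:** Fix $h\ge0$, and take any sequence of members of $\mathcal A(\delta^*+h/\sqrt n,\eta)$. We show that

$$\liminf E\varphi_n\ge\Phi(h/s-z_\alpha). \tag{9}$$

Together with Theorems 1 and 2(a), this gives convergence for each $h$ of both the minimum power and $\pi_n$. The convergence is uniform in $h$, since these functions are nondecreasing and their limit is continuous and tends to one.

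It suffices to prove (9) along a subsequence of any given subsequence. If $\Theta_n$ is empty, the test rejects on $E_n$. So assume that $\Theta_n$ is nonempty.

*(i) The surviving null points converge to one point.* By (8), we may assume that $\mu_2$ converges and that some $\theta_n\in\Theta_n$ converge to a point $\theta^*$. The limit of $(m_1,m_2,\tau)$ is a maximizer of (2).

Denote the limits of $\nu_{j,\theta_n}$ and $\kappa_j$ by $\nu_j^*$ and $\kappa_j^*$. Put $B_j^*=\{\nu_j^*>\kappa_j^*\}$ and $q_j^*=\max(\nu_j^*,\kappa_j^*)$. By Lemma 1 and (6), $q_j^*$ is a probability density. Uniformly over arcs $B$,

$$P(B)=P(B\cap B^*)+P(B\setminus B^*)\ge\nu^*(B\cap B^*)+\kappa^*(B\setminus B^*)-o(1)=q^*(B)-o(1).$$

Applying this also to the complement of $B$ gives

$$\sup_{B\text{ arc}}|P(B)-q^*(B)|\to0. \tag{10}$$

Any other limit point of the sets $\Theta_n$ must therefore yield the same $q^*$. Its normal component then agrees with $\nu^*$ on the nonempty open set $B^*$, and so it equals $\theta^*$. Thus $\Theta_n$ shrinks to $\theta^*$.

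Let $p_j,d_j$ belong to this maximizer, and let $s_*^2\le s^2$ be the corresponding sum in (3). From now on all bounds are uniform over $\theta\in\Theta_n$ and over outcomes in $E_n$. The symbol $\widetilde O$ denotes a bound up to a power of $\log n$.

*(ii) A reference arc.* By Lemma 1 and the implicit function theorem, near the maximizer there are continuous functions $M_j(\tau)$ with $D_j(M_j(\tau),\tau)=\eta_j$. By (2), $M_1(\tau)+M_2(\tau)\le\delta^*$. Put $a_j=m_j-M_j(\tau)$. From (8) and $\partial_mD_j>0$ we get $a_j\le\widetilde O(n^{-1/2})$, and also

$$a_1+a_2\ge h/\sqrt n. \tag{11}$$

Hence $|a_j|=\widetilde O(n^{-1/2})$.

Write $\nu=\nu_{j,\theta}$. Let $\nu^0$ be the translate of $\nu$ whose centre lies at distance $M_j(\tau)$ from $\mu_j$, on the same side. Put

$$B^0=\{\nu^0>\kappa\},\qquad q^0=\max(\nu^0,\kappa),\qquad d^0=\partial_mD_j(M_j(\tau),\tau).$$

Then $q^0$ is a probability density, $d^0\to d_j$, and $\int|\nu-\nu^0|=\widetilde O(n^{-1/2})$. The argument for (10) now gives

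$$\sup_{B\text{ arc}}|P(B)-q^0(B)|=\widetilde O(n^{-1/2}). \tag{12}$$

Define the deficit $R(B)=\nu(B)-P(B)$. Since $P(B^0)\le\kappa(B^0)+\eta=\nu^0(B^0)$, Taylor's formula gives

$$R(B^0)\ge\nu(B^0)-\nu^0(B^0)=d^0a+O(a^2). \tag{13}$$

We also need the following bound, for some $c>0$:

$$\int_A(\kappa-\nu^0)\ge c\,\nu^0(A)^2\quad\text{for all Borel sets }A\text{ disjoint from }B^0. \tag{14}$$

To prove it, write $g=\log(\kappa/\nu^0)=b_2x^2+b_1x+b_0$. The coefficients converge, and the limit polynomial has degree one or two and simple real roots. So $b_1^2-4b_2b_0$ is bounded away from zero. The identity

$$(g')^2=b_1^2-4b_2b_0+4b_2g$$

shows that $|g'|$ is bounded below wherever $|g|$ is small. As $g$ has at most two monotone branches, $\nu^0\{0\le g\le t\}\le C_2t$ for all $t>0$. Take $t=\nu^0(A)/(2C_2)$. Then

$$\int_A(\kappa-\nu^0)\ge\int_Ag\,d\nu^0\ge t\,\nu^0(A)/2,$$

which is (14).

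*(iii) The selected arc retains the deficit.* Put $\lambda=n^{-1/3}$. Choose $B'\in\mathcal B_\theta$ with $B'\subset B^0$ and $\nu(B^0\setminus B')\le2/n$. By (7) and (12), the criterion in Step 2 equals

$$\lambda\nu^0(B)-\int_{B\setminus B^0}(\kappa-\nu^0)+\widetilde O(n^{-1/2}),$$

uniformly in $B$. Put

$$x=\nu^0(\widehat B\setminus B^0),\qquad y=\nu^0(B^0\setminus\widehat B),\qquad J=\int_{\widehat B\setminus B^0}(\kappa-\nu^0).$$

Comparing $\widehat B$ with $B'$ gives

$$\lambda y+J\le\lambda x+\widetilde O(n^{-1/2}).$$

By (14), $J\ge cx^2$, and so $x=\widetilde O(n^{-1/4})$. It follows that $J=\widetilde O(n^{-1/2})$ and $y=\widetilde O(n^{-1/6})$. Since $q^0(\widehat B\triangle B^0)=x+y+J$, (12) yields

$$P(\widehat B\triangle B^0)+\nu(\widehat B\triangle B^0)=\widetilde O(n^{-1/6}). \tag{15}$$

The same bound holds with $B'$ in place of $B^0$.

We now compare $\widehat B$ with $B'$ a second time. The criterion is exactly $R(B)+\lambda\nu(B)-(\widetilde P-P)(B)$. Therefore

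$$R(\widehat B)\ge R(B')-\lambda\nu(\widehat B\setminus B')-\big|(\widetilde P-P)(\widehat B)-(\widetilde P-P)(B')\big|.$$

The first term is at least $R(B^0)-2/n$. The second is $\widetilde O(n^{-1/3-1/4})$. The third is $\widetilde O(n^{-1/12-1/2})$, by (15) and by (7) applied to the arcs that make up $\widehat B\triangle B'$. With (13) we obtain

$$R(\widehat B)\ge d^0a-\widetilde O(n^{-7/12}).$$

The Cauchy–Schwarz inequality and (15) give $\widehat d=d^0+\widetilde O(n^{-1/12})$. As $|a_j|=\widetilde O(n^{-1/2})$, (11) implies

$$\sum_j\frac{R_j(\widehat B_j)}{\widehat d_j}\ge a_1+a_2-\widetilde O(n^{-7/12})\ge\frac{h-o(1)}{\sqrt n}. \tag{16}$$

*(iv) The limit distribution.* By dominated convergence, $q^*(B^0\triangle B^*)\to0$. With (10) and (15), this gives

$$P_j(\widehat B_j\triangle B_j^*)\to0,\qquad\nu_{j,\theta}(\widehat B_j)\to p_j,\qquad P_j(B_j^*)\to p_j.$$

The uniform empirical process is asymptotically equicontinuous. By the quantile transformation, we may therefore replace $\widehat B_j$ by $B_j^*$ in $\sqrt n(P_j-\overline P_j)(\widehat B_j)$, with an error $o_p(1)$ that is uniform on $\Theta_n$. From (16),

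$$\inf_{\theta\in\Theta_n}\sqrt n\,S_\theta\ge h+\sqrt n\sum_j\frac{(P_j-\overline P_j)(B_j^*)}{d_j}-o_p(1).$$

The right side converges in law to $\mathcal N(h,s_*^2)$.

By the Berry–Esseen theorem, the conditional law of $\sqrt nS_\theta^*$ converges to $\mathcal N(0,s_*^2)$, uniformly on $\Theta_n$. Fix $\gamma>0$. For large $n$, on $E_n$, every $\theta$ is thus discarded once the infimum above exceeds $s_*z_\alpha+\gamma$. Letting $\gamma\downarrow0$ gives

$$\liminf E\varphi_n\ge\Phi(h/s_*-z_\alpha)\ge\Phi(h/s-z_\alpha).$$

This is (9). ∎

**Proof of Theorem 4:** Every maximizer in (4) has $\tau<1$, because $\delta_0>0$. It also has $M_j(\tau)>0$, because $M_j$ has infinite right derivative at $1-\epsilon_j$.

For the first assertion, take such a $\tau$, $\theta=(0,\tau)$, $\sigma=1$, and means of opposite signs with $|\mu_j|=M_j(\tau)+t_n/2$. Write $f=f_{\mu_j,1}$. In (5) we have $G_j=O(t_n)$, and $\{\nu>f\}$ has length $O(t_n^{1/2})$. Put

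$$P^0=f+(\nu-f)_+-\rho\,(f-\nu)_+,\qquad\rho=\frac{\int(\nu-f)_+}{\int(f-\nu)_+}.$$

The denominator of $\rho$ is at least $\epsilon_j$, so $\rho=O(t_n^{3/2})$. Then $P^0$ is a probability density with $P^0\ge\nu$, and

$$\int\frac{(P^0-f)^2}{f}=O(t_n^{5/2})=o(1/n).$$

The total variation distance between the two laws of the data therefore tends to zero, which proves the first assertion.

For the second, let $\theta\in\Theta_n$. By (8), $(m_1,m_2,\tau)$ is within $o(1)$ of the set of maximizers, and $m_j\ge M_j(\tau)+t_n/2$ for some $j$. Then $G_j\ge2ct_n$, with $c>0$ independent of $C$.

By (5), there is a $B\in\mathcal B_\theta$ near the vertex of the parabola such that

$$\nu(B)\ge c'\sqrt{t_n},\qquad P_j(B)\le e^{-ct_n}\nu(B),$$

with $c'>0$ independent of $C$. On $E_n$, (7) gives

$$\frac{\nu(B)-\widehat P_j(B)}{\sqrt{\nu(B)}}\ge\tfrac12c\sqrt{c'}\,t_n^{5/4}-C_3\sqrt{\log n/n},$$

where $C_3$ does not depend on $C$. Since $t_n^{5/4}=C^{5/4}\sqrt{\log n/n}$, Step 1 discards $\theta$ when $C$ is large enough. ∎

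**Proof of Theorem 5:** (a) Put $a=\delta/2$. We first show that, for some $\tau$,

$$H(x)=\eta+(1-\eta)\Phi(x-a)-(1-\epsilon)\Phi(x/\tau)\ge0\quad\text{for all }x.$$

The function $H$ decreases with $a$ and increases with $\eta$. Also $\delta_{\rm mon}\to\infty$ as $\eta\uparrow(1-\epsilon)/2$. It is therefore enough to treat the case $2a=\delta_{\rm mon}<\infty$.

In this case $H(0)=0$. Choose $\tau$ so that $H'(0)=0$. Then $H''(0)=(1-\eta)af_{0,1}(a)>0$, and $H'$ has at most one other zero. So on each half-line $H$ first rises away from the origin and changes direction at most once. Its limits are $\eta$ and $\epsilon$, and hence $H\ge0$.

Define distribution functions $Q$ and $Q'$ by

$$\eta\{1-Q(x)\}=\mathbf 1_{\{x<0\}}\inf_{y\le x}H(y),\qquad\epsilon Q'(x)=\mathbf 1_{\{x\ge0\}}\inf_{y\ge x}H(y).$$

If $\eta=0$, then $Q$ plays no role. We have $\eta(1-Q)+\epsilon Q'\le H$. This says that

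$$P_1=(1-\eta)\mathcal N(a,1)+\eta Q$$

is stochastically no larger than $(1-\epsilon)\mathcal N(0,\tau^2)+\epsilon Q'$. It remains so if $Q$ is shifted to the left by any amount.

Let $P_2$ be the mirror image of $P_1$. By monotonicity, $E\varphi_+$ at $(P_1,P_2)$ is at most its value at a member of $\mathcal H$, and so is at most $\alpha$. Also $P_1$ is stochastically at least as large as $(1-\eta)\mathcal N(0,1)+\eta Q$. This law and its mirror image form a member of $\mathcal H$, so $E\varphi_-\le\alpha$. The two bounds give (a).

(b) Choose $a\ge\delta/2$ such that

$$T=(1-\eta)\{2\Phi(a)-1\}\in[\eta,\eta+\epsilon],\qquad T>0.$$

The value $a=\delta_{\rm mon}/2$ works if it is finite, and any large $a$ works otherwise. Put $\kappa_1=(1-\eta)f_{a,1}$ and $\kappa_2=(1-\eta)f_{-a,1}$, and define

$$P_1=\kappa_1+\frac\eta T(\kappa_2-\kappa_1)_+,\qquad P_2=\kappa_2+\frac\eta T(\kappa_1-\kappa_2)_+.$$

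This pair lies in $\mathcal A(\delta,\eta)$, and $\int\min(P_1,P_2)=1+\eta-T\ge1-\epsilon$.

Let $F$ be the distribution function whose density is proportional to $\min(P_1,P_2)$. The increasing bijection $\Phi^{-1}\circ F$ preserves ranks and carries $(P_1,P_2)$ into $\mathcal H$. This proves (b).

(c) We may assume that $a=\delta_{\rm mon}/2$ is finite. Take a maximizer of (2), and let $m=\max(m_1,m_2)\ge\delta^*/2$. Integrating over $(m,\infty)$ only, we get

$$\eta\ge D(m,\tau)\ge\frac{1-\epsilon}2-(1-\eta)\{1-\Phi(m)\}.$$

This is equivalent to $m\le a$, so $\delta^*\le\delta_{\rm mon}$.

Equality forces $m=a$ and $B(m,\tau)=(m,\infty)$ up to a null set. Hence $\tau=1$ and

$$(1-\epsilon)f_{0,1}(0)=(1-\eta)f_{0,1}(a)=\frac{1+\epsilon}2\,\frac{f_{0,1}(a)}{\Phi(a)}.$$

The right side decreases strictly in $a$, and $a$ increases strictly with $\eta$. So at most one $\eta$ satisfies this equation. It fails at $\eta=\epsilon$ because $a>0$. It fails at $\eta=0$ because then $1-\epsilon=2\{1-\Phi(a)\}<e^{-a^2/2}$. ∎
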